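# Learning Strict Deterministic Languages with Pushdown Structure Graphs from Derivative Queries and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Preliminaries
3. Characterizations of Languages with Pushdown Structure Graphs
4. Inductive Inference of Languages with Pushdown Structure Graphs
5. Concluding Remarks

## Abstract

We study the inference of strict deterministic languages accepted by *reduced* deterministic pushdown automata, that is, automata in which distinct useful configurations accept distinct languages. Using Yokomori's derivative oracle and equivalence queries with context-free conjectures, a randomized algorithm always outputs a correct grammar. Its expected time is polynomial in the size of the automaton, a bound on the counterexample length, and 2^e, where e is the number of states having an ε-move. For reduced real-time automata it is therefore polynomial, with an exponent independent of the number of states. If the oracle compares configurations instead of derivatives, the same bound holds without reducedness. For derivative queries, the non-reduced case remains open.

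## 1. Introduction

Yokomori [Yo88] approached simple languages through the *structure graph*, whose nodes are the left derivatives of the language. He identified this graph with the transition graph of a grammar and explored it with two oracles. One completes a prefix, and the other compares two derivatives. His report closes by asking for an extension to larger classes, such as the strict deterministic grammars.

The main obstacle is the following. In a simple grammar, all paths from a nonterminal meet at one node, which Yokomori calls its subfinal node. A pushdown automaton with k states can pop a symbol in k different states, so the subfinal node becomes a set of up to k nodes. The learner does not know this set, and trying all sets puts k into the exponent. Worse, if one member is overlooked, a path can leave through it and come back, so that a good rule appears to be wrong.

In this paper we overcome this obstacle whenever the structure graph is still the transition graph of an automaton. Two ideas are used.

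1. Paths are cut at *all* known nodes, so that the true exits never have to be singled out.
2. The refutation of a good rule always exhibits an overlooked exit. A later positive counterexample points to a short list of refutations containing it.

For reduced real-time automata with any numbers of states and stack symbols, this gives exact learning in expected polynomial time (Theorem 4.1). The learner is never told when the automaton pushes or pops. It does need counterexamples, and Proposition 4.1 shows that Yokomori's two oracles alone do not suffice for this class.

The closest earlier result is that of Ishizaka [Is90], who learns simple languages from membership queries and equivalence queries with context-free conjectures. Our nonterminals extend his first-arrival interpretation from one end point to a set of end points. Our class is larger than his, but our oracle is stronger. We also use the familiar scheme of adding candidate rules on positive counterexamples and diagnosing negative ones [Sh81, An87b, Is90]. Our random choice of the counterexamples to retain is in the spirit of Clarkson's sampling method [Cla95].

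Polynomial query algorithms are also known for regular languages [An87a], congruential languages [Cl10], one-counter automata [MPS25], and grammars presented by structural data [Sa90]. Kanazawa [Ka23] surveys the use of quotients as nonterminals. General context-free grammars are cryptographically hard to learn from membership and equivalence queries [AK95]. Pushdown transition graphs were characterized in [MS85]. We know of no published polynomial learning algorithm for the class treated here.

Section 2 fixes notation. Section 3 shows how a grammar is recovered from finite parts of the structure graph. Section 4 gives the algorithm, its analysis and an example. Section 5 states what is left open.

## 2. Preliminaries

For a language L over Σ, put u\L/v = {z | uzv ∈ L} and u\L = u\L/ε. The sets of prefixes and of factors of w, including ε, are Pref(w) and Fac(w).

**Definition (Structure graph).** The *node* of a word x is [x] = x\L, and [x]·y = [xy]. A word or node is *live* if its derivative is nonempty. The *structure graph* consists of the live nodes, with an edge labeled a from [x] to [xa].

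**Definition (DPDA).** A deterministic pushdown automaton M has states Q and stack symbols Γ. A *configuration* is a pair (p,γ), with the top of the stack on the left. For each pair (p,A) ∈ Q×Γ, M has either

- a single ε-move (p,A) → (q,ε), or
- for each a ∈ Σ, at most one move (p,A,a) → (q,α), where α ∈ Γ\*.

A configuration is *stable* if no ε-move applies. We write d↓ for the stable configuration reached from d by ε-moves. For stable c, we write c·y for the stable configuration reached by reading y, if there is one.

The initial configuration (q₀,α₀) is stable and has α₀ ≠ ε. Put c(x) = (q₀,α₀)·x. Then M accepts L(M) = {x | c(x) = (q_F,ε)}, where q_F is the final state.

These automata accept exactly the ε-free strict deterministic languages. Among them is R¢ for every deterministic context-free language R and end marker ¢. See [Ha78], and [St01] for the restriction to popping ε-moves. M is *real-time* if it has no ε-moves.

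**[Convention]** The size n of M is |Q|+|Γ|+|Σ|+|α₀| plus the sum of 1+|α| over all moves. The number of states having an ε-move is e. We put

s = n + 2^e and L = L(M).

## 3. Characterizations of Languages with Pushdown Structure Graphs

### 3.1 Reduced Automata and their Languages

**Definition (Reduced automaton).** M is *reduced* if, for live words x and x′, the equality [x] = [x′] implies c(x) = c(x′).

Thus the structure graph of a reduced automaton is the useful part of its transition graph. The following lemma is essentially the known prime decomposition of simple grammars [Ca90, BCFR06]. It shows that our class contains Yokomori's.

**Lemma 3.1.** Let G be a simple grammar in 2-standard form in which every nonterminal derives a word of length at most t. Then L(G) is accepted by a reduced real-time DPDA of size polynomial in |G| and t.

*Proof.* Regard G as a one-state DPDA. Write α ≡ β if two strings of nonterminals generate the same language, and ‖α‖ for the length of a shortest word of α.

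Suppose that two distinct strings are equivalent. Cancelling their common prefix gives Aα ≡ Bβ with A ≠ B, and we may assume ‖A‖ ≥ ‖B‖. Reading a shortest word of B takes A to some γ with γα ≡ β. Hence Aα ≡ Bγα. Both products are unambiguous, and integer power series have no zero divisors, so A ≡ Bγ.

Since ‖γ‖ < ‖A‖, the symbol A does not occur in Bγ. Replace A by Bγ in the rules and in the initial stack, and delete A. The languages of the other nonterminals are unchanged, because a Greibach system has a unique solution.

Repeat this until no two distinct strings are equivalent. Every pushed string α still has |α| ≤ ‖α‖ ≤ 2t. □

**Example 3.1.** Take the initial configuration (q₀,Z) and the following moves, where C ∈ {A,Z} and d ∈ {b,c}:

- (q₀,Z,a) → (p,Z) and (p,C,a) → (p,AC);
- (p,A,d) → (q_d,ε) and (q_d,A,d) → (q_d,ε);
- (p,Z,d) → (q_F,ε) and (q_d,Z,d) → (q_F,ε);
- (q_c,Z,r) → (q_b,AAZ).

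This automaton is reduced, with or without its last move. Without that move it accepts {aⁱbⁱ | i ≥ 1} ∪ {aⁱcⁱ | i ≥ 1}, which is not LL(k) for any k [RS70].

### 3.2 Exit Words and their Types

A stable configuration (p,Aβ) has *head* H = (p,A) and *base* β. The head and base of a word x are those of c(x).

**Definition (Local word/Exit word).** Regard H as a configuration with one stack symbol. A word y is *local* for H if H·y is defined. It is an *exit word* for H, with *exit state* q, if H·y = (q,ε).

The following facts are immediate for a stable configuration c with head H and base β.

- **(F1)** If H·y = (q,μ), then c·y = (q,μβ)↓. When μ ≠ ε, this equals (q,μβ).
- **(F2)** Proper prefixes of local words are local and are not exit words.
- **(F3)** If c·y is defined and y is not local, then a proper prefix of y is an exit word.

**Definition (Occurrence/Type).** An *occurrence* is a pair (x,y) such that xy is live and y is an exit word for the head H of x. It is an occurrence *in w* if xy is a prefix of w. If x has base β and y has exit state q, the *type* of the occurrence is (H,B), where

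B = {q′ ∈ Q | (q′,β)↓ = (q,β)↓}.

If (q,β) is stable, then B = {q}. Otherwise every state in B has an ε-move. At most n heads have a move, so there are at most s² types.

**Lemma 3.2.** Let (x,y) and (x′,y′) be occurrences of the same type (H,B).

1. (x′,y) is an occurrence of that type, and c(x′y) = c(x′y′).
2. If vu is a prefix of y and u is an exit word for the head of xv, then (xv,u) and (x′v,u) are occurrences of the same type.

*Proof.* (1) The exit states of y and y′ both belong to B. Apply (F1).

(2) Write c(xv) = (p,Cμβ) and c(x′v) = (p,Cμβ′), where β and β′ are the bases of x and x′. Both words have head (p,C), and x′vu is live by (1). Let q be the exit state of u.

Suppose that (q,μ)↓ has a nonempty stack. Then the second component of both types is {q′ | (q′,μ)↓ = (q,μ)↓}.

Otherwise vu is an exit word for H, so vu = y. The second component of both types is then {q′ | (q′,μ)↓ ∈ B×{ε}}. □

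### 3.3 Reconstructing a Grammar from Frames

**[Convention]** From now on M is reduced, and we identify a live node with its configuration. In this subsection we fix w₀ ∈ L and finite sets of words X and Y with ε ∈ Y. Let ℓ be the greatest length of a word in XY, or 0 if X is empty.

**Definition (Frame).** Each x ∈ X determines a *frame* f with

x_f = x and K_f = {[xy] | y ∈ Y}.

There is one further frame, the *root* f₀, with x_{f₀} = ε and K_{f₀} = {[w₀]}.

**Definition (Nonterminal/Meaning).** A *nonterminal* is a triple ⟨f,c,h⟩, where f is a frame, c is a node and h ∈ K_f. Its *meaning* is

E⟨f,c,h⟩ = {z | c·z = h, and c·u ∉ K_f for every proper prefix u of z}.

The start symbol is S = ⟨f₀,[ε],[w₀]⟩. Since L is prefix-free, E(S) = L.

**Definition (Candidate rules).** For w ∈ L, consider the nonterminals ⟨f,[x_f v],[x_f v′]⟩ with v,v′ ∈ Fac(w). The set R(w) consists of all rules among these nonterminals of the forms

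N → ε, N → aN′, N → aN′N″ (a ∈ Σ).

Note that |R(w)| is bounded by a polynomial in |X|, |w| and |Σ|. *This bound does not depend on Y.*

**Definition (Refutation/Witness).** A *refutation* of a rule replaces each nonterminal on the right side by a word in its meaning, so that the result lies outside the meaning of the left side. For N → aN′N″, the word replacing N′ is the *witness*. For the other two forms, the witness is ε.

The remaining definitions refer to M and are used only in the analysis.

**Definition (Named/Placed/Covered).**

- A pair (H,q) is *named* if Y contains an exit word for H with exit state q.
- A type τ is *placed* if it has an occurrence (x,y) ∈ X×Y. We fix one such occurrence and write f_τ for the frame of x.
- A word w ∈ L is *covered* if the type of every occurrence in w is placed.

**Definition (Touched/Principal).** Fix a frame f. A stack word is *touched* if it is ε or a proper suffix of the stack of a live node of K_f. It is *principal* if it has the form αγ, where γ is touched and α is a suffix of α₀ or of a pushed string. A configuration is principal if its stack is.

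Both kinds of stack words are closed under taking suffixes. So (F1) gives the following, for a stable configuration c.

- **(O1)** If the base of c is touched and c·a is defined, then c·a is principal.
- **(O2)** If c is principal and u is an exit word for its head, then c·u is principal.
- **(O3)** If the base of c is not touched, and u is local for its head but is not an exit word, then c·u is not a live node of K_f.

**[Standard derivation of a covered word]**

Let w be covered. We consider two situations:

- (x,y) is an occurrence in w of type τ, and f = f_τ;
- (x,y) = (ε,w), and f = f₀.

In either situation let vz be a prefix of y, with v ≠ ε in the first. Put c = [x_f v] and h = c·z. These nodes are live, by Lemma 3.2(1) in the first situation. Assume that c is principal, h ∈ K_f and z ∈ E⟨f,c,h⟩. We derive z from ⟨f,c,h⟩ as follows.

**[Case I]** z = ε. Use the rule ⟨f,h,h⟩ → ε.

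**[Case II]** z begins with a, and the base of c is touched. Use the rule

⟨f,c,h⟩ → a⟨f,c·a,h⟩.

By (O1), the construction applies to the rest of z.

**[Case III]** z ≠ ε, and the base of c is not touched.

By (O3) and (F3), z begins with an exit word u for the head of c. The pair (xv,u) is an occurrence in w, so its type τ′ is placed. The occurrence (x_f v,u) also has type τ′. This follows from Lemma 3.2(2), and is trivial for the root.

Put f′ = f_{τ′} and x′ = x_{f′}. By Lemma 3.2(1), the path labeled u from [x′] is live and ends in K_{f′}. It also starts in K_{f′}, since ε ∈ Y. Cut this path at every visit to K_{f′}:

u = a₁z₁ ⋯ a_k z_k (a_j ∈ Σ).

For 0 ≤ j ≤ k put

v_j = a₁z₁⋯a_j z_j, g_j = [x′v_j], c_j = c·v_j.

Use the rules

⟨f,c_{j−1},h⟩ → a_j ⟨f′, g_{j−1}·a_j, g_j⟩ ⟨f,c_j,h⟩ (1 ≤ j ≤ k). (∗)

Each g_{j−1} is a live node of K_{f′}, so its base is touched for f′. By (O1), g_{j−1}·a_j is principal for f′. By the choice of the cuts, z_j lies in the meaning of the middle nonterminal. Hence the construction derives z_j from it, using the occurrence (xv,u). Finally, c_k is principal by (O2), so the construction applies to the rest of z.

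In the first situation |u| < |y|, so the construction terminates by induction on |y| and then on |z|. It then terminates for the root by induction on |z|. The initial configuration is principal, so we obtain a derivation of w from S. We call it the *standard derivation*.

**Lemma 3.3 (Number of standard rules).** The standard derivation of a covered word w uses only rules of R(w). The standard derivations of all covered words together use at most

12 s⁸ |Y|⁴ (ℓ+1)

different rules.

*Proof.* Every node used with a frame f has the form [x_f v] with v ∈ Fac(w). This gives the first assertion.

At most 2s² frames are used, and each K_f has at most |Y| nodes. A live node of K_f has stack height at most n(ℓ+1). So each frame has at most 2s|Y|(ℓ+1) touched stack words, and at most 2s³|Y|(ℓ+1) principal configurations.

A rule (∗) is determined by f, h, c, τ′, g_{j−1}, a_j and g_j. Indeed, for i < k, c_i is obtained from g_i by replacing the base of x′ with the base γ of c. Also c_k = (q,γ)↓ for any q in the second component of τ′. Whether j = k can be read from the stack height of g_j.

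Hence there are at most 4s⁸|Y|⁴(ℓ+1) rules (∗). The same number bounds the rules of each of Cases I and II. □

Standard rules need not be sound. The next lemma says that every failure is informative.

**Lemma 3.4 (A refutation exhibits a new exit).** Suppose that a rule in the standard derivation of w has a refutation with witness z′. Then, for some v ∈ Fac(w), a prefix of vz′ is an exit word for a head H with exit state q such that (H,q) is not named.

*Proof.* A rule of Case I has no refutation. Neither has a rule of Case II, since there c ∉ K_f. So the rule is (∗). Let τ′ = (H,B). The refutation consists of words

z′ ∈ E⟨f′, g_{j−1}·a_j, g_j⟩ and z″ ∈ E⟨f,c_j,h⟩

with a_j z′z″ ∉ E⟨f,c_{j−1},h⟩. Put v = v_{j−1}a_j. This is a factor of w, and [x′vz′] = g_j is live.

We claim that vz′ is not local for H. Suppose that it is.

- If j < k, the stack of g_j is higher than the base of x′. By (F1), H·vz′ = H·v_j.
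- If j = k, then vz′ is an exit word with exit state in B.

In both cases c·vz′ = c_j. In the second case we use that the occurrence of u at c also has type (H,B).

Thus a_j z′z″ leads from c_{j−1} to h, and all nodes on the way are live. By (F2) and (O3), no proper prefix of a_j z′ leads from c_{j−1} into K_f. Together with the choice of z″, this gives a_j z′z″ ∈ E⟨f,c_{j−1},h⟩. This is a contradiction, and the claim follows.

By (F3), a proper prefix of vz′ is an exit word for H, with some exit state q. By (F2) it is longer than v_{j−1}. So it equals vz₀, where z₀ is a proper prefix of z′. The choice of z′ gives [x′vz₀] ∉ K_{f′}.

If (H,q) were named by some y ∈ Y, then [x′vz₀] = [x′y] would belong to K_{f′}. Hence (H,q) is not named. □

## 4. Inductive Inference of Languages with Pushdown Structure Graphs

### 4.1 Problem Setting

**Definition (Oracles).**

- The *derivative oracle* (DEO) decides whether u₁\L/v₁ = u₂\L/v₂.
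- The *prefix-membership oracle* (PMO) returns a shortest word of L with a given prefix, or reports that there is none.
- The *equivalence oracle* takes a context-free grammar G. It answers "Yes" if L(G) = L, and otherwise returns any word on which the two languages differ.

The first two oracles are those of [Yo88]. The teacher may choose counterexamples adaptively, but does not see the learner's random bits. We let m bound the lengths of the counterexamples. The learner knows only Σ.

**Proposition 4.1.** No algorithm using only PMO and DEO halts with a correct answer for every language of a reduced real-time DPDA.

*Proof.* Let L_∞ = {aⁱbⁱcʲdʲ | i,j ≥ 1}. For k ≥ 2, let L_k = L_∞ − {aᵏbᵏcᵏdᵏ}.

The language L_∞ is simple, so it has a reduced real-time DPDA. To obtain one for L_k, follow the excluded word in the finite control for as long as the input agrees with it, and block at its first d. Each new live configuration accepts an infinite derivative of L_∞ with one word removed, and different new configurations give different such derivatives. Distinct infinite derivatives of L_∞ differ in infinitely many words. So the new automaton is reduced.

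Consider a halting run on L_∞, and take k greater than the length of every word in its queries. Its PMO answers are also valid for L_k.

A queried derivative changes only if u = aⁱ and v = dʲ for some i,j ≥ 0. In both languages such a derivative has a word containing both a and d, and that word determines i and j. No other derivative has such a word. So the DEO answers agree as well, and the run is also a run on L_k. □

Our algorithm uses the equivalence oracle, and DEO with v₁ = v₂ = ε. It does not use PMO.

### 4.2 Inference Algorithm

Nodes are represented by words and compared by DEO. In particular, membership in the meaning of a nonterminal takes polynomially many derivative queries. We need two subprocedures.

**(1) diagnose.** The input is a word outside L which the conjecture generates. Construct a parse tree. The yield of its root is outside E(S). Descend to a vertex whose yield is outside the meaning of its label, while the yield of each nonterminal child is inside the meaning of that child's label. This is a refutation. Return its rule and its witness.

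**(2) promote.** The input is a word w ∈ L.

- Add Pref(w) to X.
- Add Fac(w) to Y.
- For every rule of R(w) refuted in the current phase, with recorded witness z′, add Fac(vz′) to Y for every v ∈ Fac(w).

Here R(w) refers to X and Y as they were before the promotion.

**The Algorithm**

```
conjecture the empty language;
if the answer is "Yes" then halt, else let w0 be the counterexample;
X := ∅;  Y := {ε};
for i = 1, 2, ... do                                   /* phase i */
   T := the least power of 2 that is at least 24·i^8·|Y|^4·(ℓ+1);
   choose r uniformly from {1,...,T};
   P := ∅;  REFUTED := ∅;  count := 0;
   repeat
      conjecture the grammar G with rules P and start symbol S;
      if the answer is "Yes" then output G and halt;
      let w be the counterexample;
      if w ∈ L(G) then
         call diagnose(w);
         move its rule from P to REFUTED, and record the witness
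      else
         count := count + 1;
         P := P ∪ (R(w) − REFUTED)
   until count = r;
   promote(w)
```

**[Correctness and Complexity of the Algorithm]**

Let Φ be the number of placed types plus the number of named pairs. It never decreases, and Φ ≤ 2s². Call a positive counterexample *productive* if promoting it at the moment it is received would increase Φ.

**Lemma 4.1.** In any phase, at most 12s⁸|Y|⁴(ℓ+1) positive counterexamples are not productive.

*Proof.* The sets X and Y are fixed during the phase, so we may also fix the frames f_τ. Let w be a positive counterexample.

If w is not covered, then promoting it places a new type.

If w is covered and a rule of its standard derivation is in REFUTED, then that rule belongs to R(w). By Lemma 3.4, promoting w names a new pair.

In the remaining case, w is covered and no rule of its standard derivation has been refuted. Since w ∉ L(G), one of these rules is missing from P, and it is now added. A rule enters P at most once in a phase. So Lemma 3.3 bounds the number of times this case arises. □

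**Lemma 4.2.** Let i ≥ s. Conditional on any history before phase i, with probability at least 1/2 this phase halts or increases Φ.

*Proof.* Fix the history and any random choices of the teacher. Consider the execution of the phase with r = T. It is finite, because each negative counterexample removes a rule for the rest of the phase.

The execution for any other value of r agrees with this one until the r-th positive counterexample. If there is no such counterexample, the learner halts. Otherwise it promotes that counterexample. By Lemma 4.1, at most T/2 values of r select one that is not productive. □

**[Time complexity]**

In phase i we have |X| ≤ i(m+1). A witness is a factor of a counterexample. So words of Y have length at most 2m, and ℓ ≤ 3m.

A promotion adds to Y the factors of at most 1+(m+1)²|R(w)| words. The bound on |R(w)| does not involve Y. Hence |Y| is bounded by a fixed polynomial in i, m and |Σ|, and so is T.

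The phase receives at most T positive counterexamples, each adding polynomially many rules. Each negative counterexample removes one of these rules. Therefore phase i costs at most a fixed polynomial in i, m and |Σ|, including the writing of its queries.

By Lemma 4.2, the number of phases is stochastically dominated by s plus a sum of 2s²+1 independent geometric variables with parameter 1/2. For fixed k, its k-th moment is O(s^{2k}). The algorithm halts only on the answer "Yes". We obtain:

**Theorem 4.1.** Let L be accepted by a reduced DPDA of size n in which e states have an ε-move. Using derivative queries and equivalence queries with context-free conjectures, the algorithm halts with probability 1 and outputs a grammar for L. Its expected time is bounded by a fixed polynomial in n, 2^e and the bound m on the counterexample length.

In particular, for reduced real-time DPDAs the expected time is polynomial in n and m.

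The length of the shortest words derivable from nonterminals does not enter this bound separately.

Reducedness was used only to ensure that a live word shares its node with exactly the words reaching the same configuration. Suppose that we instead define [x] to be c(x), with one extra node for undefined runs. Then this property holds for every automaton, and the proofs apply unchanged.

**Corollary 4.1.** Let M be any DPDA as in Section 2, reduced or not. If DEO is replaced by an oracle deciding whether c(u₁) = c(u₂), then L(M) is learned within the bound of Theorem 4.1.

### 4.3 Example Run

We show how an overlooked exit is found. Take the automaton of Example 3.1, including its last move. Let X = Pref(aabb) and Y = Fac(aabb), and let f be the frame of aa.

The set K_f contains [a⁴] and h = [a⁴b] = (q_b,AAZ). It contains no configuration with state q_c. Choose f as the frame for the type ((p,A),{q_b}). The standard derivation of a⁸b⁸ then uses the rule

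⟨f,[a⁷],h⟩ → a ⟨f,[a⁵],h⟩ ⟨f,[a⁷b],h⟩.

The word c⁴r belongs to E⟨f,[a⁵],h⟩. It leaves through the overlooked exit (q_c,Z) and returns to h. But a⁸c⁴r is not live. So a negative counterexample can refute this rule, with witness c⁴r.

Suppose that a⁸b⁸ is later received and promoted. Then a³c⁴ enters Y, and it is an exit word for (p,A) with exit state q_c. In all later phases (q_c,Z) belongs to K_f, and this witness cannot occur again.

## 5. Concluding Remarks

For reduced automata, the derivative oracle and counterexamples suffice to pass from one exit per nonterminal to arbitrarily many. Corollary 4.1 also bears on Yokomori's proposed application to parser construction. A grammar for any real-time pushdown parser can be recovered in expected polynomial time from counterexamples and equality tests between snapshots of its configuration. The snapshots never have to be interpreted.

This is only a partial answer to the question of [Yo88], for three reasons.

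1. With the derivative oracle we need reducedness. Without it, many configurations may share one node of a frame, and the proofs of Lemmas 3.3 and 3.4 break down. We have proved neither polynomial learnability nor hardness for all strict deterministic grammars.
2. The bound is exponential in the number of states having an ε-move. This factor comes only from counting types.
3. The output is a context-free grammar and need not be strict deterministic. We do not know whether deterministic conjectures suffice, or whether the random choices can be removed.
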